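# Lensless Compressive Imaging with Unknown Patch Groups and Unknown Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction algorithms for compressive cameras owe much of their quality to a patch model fitted to the scene: similar patches are grouped, or a dictionary is learned. We prove that such models can be exploited in polynomial time, from a nearly optimal number of measurements, when neither the groups nor the dictionary is known. Suppose that at every scale the overlapping patches of an $N$-pixel image form groups of bounded rank and total weight $k$. Then each round of $k\,\mathrm{polylog}\,N$ non-adaptive binary masks halves the reconstruction error. For an arbitrary image, halving continues until the error is within a factor $1+\theta$ of the distance to this model. The same algorithm recovers superpositions of shifted unknown filters, up to any prescribed fraction of the local $\ell_1$ size of their code. No incoherence, separation or randomness is assumed of the image. The masks have random spectral supports, which lets the decoder compare two patches before it can reconstruct either.

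## I. Introduction

A compressive camera records inner products of a scene with a sequence of masks [2]. In the lensless design of Yuan, Jiang, Huang and Wilford [1], the masks are shown on a programmable aperture in front of one sensor. Their algorithm, SLOPE, extracts overlapping patches from its current estimate, clusters them, and shrinks each cluster in a transform domain. Patch grouping [3] also drives NLR-CS [4] and D-AMP with BM3D [5]. Its main alternative is a patch dictionary adapted to the image [6], [7].

These methods face a circular problem. The image is needed to find the groups or the dictionary, and these are needed to find the image. The convergence proof in [1] sets clustering aside and treats a given transform. Later guarantees use exhaustive search, assume a projection onto the model, or impose incoherence or randomness (Section IV-F). The basic question remains: can an efficient decoder use an unknown patch model with about as many measurements as the model has parameters?

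In this paper we show that it can, if the masks are designed for the purpose. The result has the following features.

- **Unknown groups.** Patches in a group need only span a space of bounded dimension. They may be far apart and unaligned.
- **Unknown dictionaries.** The image may also contain overlapping shifts of unknown, arbitrarily coherent filters.
- **Nearly optimal sampling.** For $p$ groups or atoms on patches of $Q$ pixels, a round uses $(pQ+N/Q)\,\mathrm{polylog}\,N$ masks at fixed accuracy. Structure at several scales reduces this further.
- **Anytime convergence.** The error halves in each round until it reaches a floor set by model mismatch and noise.

A heuristic calculation explains why we change the masks. Back-projecting $M$ white measurements of $x$ leaves noise of variance $\|x\|^2/M$ in each pixel. The inner product of two patches then has an error of about $\sqrt Q\|x\|^2/M$, while a typical patch has energy $Q\|x\|^2/N$. Block matching therefore needs $M\gtrsim N/\sqrt Q$, far above $N/Q$. Our masks instead measure a few random frequency bands accurately. Shifts preserve bands, so the same bands serve for every pair of patch positions.

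Section II describes the masks and Section III the image models. Section IV gives the algorithm and the main theorem, and Section V concludes. The Appendix contains the proof.

## II. Architecture

Pixels are indexed by $\mathbb Z_n^D$, where $n$ is a power of two and $N=n^D$. For photographs, $D=2$. The camera observes $x\in\mathbb R^N$ through

$$y_i=\langle a_i,x\rangle+\xi_i,\qquad a_i\in\{-1,1\}^N .$$

A sign mask is the difference of two complementary open/closed patterns. The noise terms are centered, independent of each other and of the masks, and satisfy $\mathbb E\exp(\xi_i^2/\sigma^2)\le2$ for a known $\sigma$. We write $\sigma=0$ if there is no noise.

Throughout, $\ell=\log_2N$, and $\rho\ge0$ is a fixed integer. The letters $C,c$ denote positive constants depending only on $D$ and $\rho$, and $N$ exceeds such a constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^{-C_0}$, where $C_0$ can be made arbitrarily large by adjusting constants. Inner products are conjugate-linear in the first argument, and $\mathbf 1_t$ is the unit impulse at $t$.

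A *scale* is a power of two $L\le n$, and we put $Q=L^D$. At scale $L$, cut the discrete Fourier domain into $Q$ aligned cubes of side $n/L$, called *bands*. Let $\Pi_\beta$ be the orthogonal projector onto band $\beta$, and let $\Pi_\Omega=\sum_{\beta\in\Omega}\Pi_\beta$.

For $0\le j\le\log_2Q$, a *block of type* $(L,j)$ is drawn in three steps.

1. Include each band in a set $\Omega$ independently with probability $2^{-j}$.
2. Draw $m$ independent circular complex Gaussian fields $\phi_i$ with covariance $2^j\Pi_\Omega$.
3. Round the real and imaginary parts of every entry to $\pm A$, independently and without bias, where $A=C\ell$. A value outside $[-A,A]$ is clipped.

Each rounded field $\tilde\phi_i$ is measured with two sign masks. A *batch at scale* $L$ consists of $C\ell$ independent blocks of each type $(L,j)$. All masks are drawn before the first exposure.

## III. Mathematical Formulation

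### A. Groups of Overlapping Patches

Fix a scale and let $B=\{0,\dots,L-1\}^D$. The *patch* $v_t\in\mathbb C^Q$ is the restriction of $v$ to the *window* $t+B$, whose *anchor* is $t$. The $N/Q$ aligned windows are called *cells*, and $I(t)$ is the cell containing $t$. For a set $G$ of anchors, $[v]_G$ is the matrix with columns $v_t$, $t\in G$.

**Definition 1.** A *grouping* is a family of sets $G$ of anchors, with weights $\lambda_G>0$, such that the windows within each $G$ are disjoint and

$$\sum_G\lambda_G\,\#\{t\in G: s\in t+B\}\le1\quad\text{for every pixel }s .$$

It is *complete* if equality holds at every pixel. Its *size* is $\sum_G\lambda_G$.

A clustering of the cells is a complete grouping with weights $1$. If all $N$ overlapping patches are used once, the weights are $1/Q$. Translates of groupings are groupings.

All windows anchored in a cell $I$ contain its last pixel. Hence

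$$|G\cap I|\le1,\qquad \sum_G\lambda_G|G\cap I|\le1. \tag{1}$$

A complete grouping also satisfies

$$\langle v,w\rangle=\sum_G\lambda_G\sum_{t\in G}\langle v_t,w_t\rangle. \tag{2}$$

**Definition 2.** An image $u$ belongs to $\mathcal S_k$ if, at every scale, it has a complete grouping of size at most $k$ with $\operatorname{rank}[u]_G\le\rho$ for all $G$.

The groupings at different scales need not be related.

### B. The Patch Norm

One norm covers both dictionaries and groups of large rank.

**Definition 3.** For $k\ge1$, define the norm

$$\operatorname{coh}_{L,k}(d)=\sup\Big(\sum_G\lambda_G\|[d]_G\|_{\rm op}^2\Big)^{1/2},$$

with the supremum over groupings of size at most $k$ at scale $L$. Let $\|\cdot\|_{L,k}$ be its dual norm. The *patch norm* is $\|v\|_{(k)}=\max_L\|v\|_{L,k}$.

**Lemma 1.**

(a) $\|v\|\le\|v\|_{L,k}$, with equality if $v$ is supported on at most $k$ cells.

(b) If $L'\le L$, then $\|v\|_{L',\,k(L/L')^D}\le\|v\|_{L,k}$.

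(c) For any complete grouping of size at most $k$, $\|v\|_{L,k}^2\le\sum_G\lambda_G\|[v]_G\|_*^2$, where $\|\cdot\|_*$ is the nuclear norm.

(d) If $v=\sum_{j\le k}\alpha_j*w_j$, with unit-norm filters $w_j$ supported on $B$, then

$$\|v\|_{L,k}\le2^{D/2}\|\alpha\|_{2,1},\qquad \|\alpha\|_{2,1}^2:=\sum_I\Big(\sum_j\sum_{t\in I}|\alpha_j(t)|\Big)^2 .$$

*Proof.* (a) Definition 1 gives $\operatorname{coh}_{L,k}(d)\le\|d\|$. For equality, make each of the $k$ cells a group.

(b) Cut every window into subwindows of side $L'$. Each group becomes $(L/L')^D$ groups of the same weight. The squared operator norm of a matrix is at most the sum of those of its row blocks, so $\operatorname{coh}$ does not decrease.

(c) Use (2), trace duality and Cauchy–Schwarz.

(d) Given $d$, choose in each cell the pair $(t_I,j_I)$ maximizing $|\langle d_t,w_j\rangle|$. Split the cells into $2^D$ classes by the parities of their coordinates. Within a class the windows $t_I+B$ are disjoint, so sorting them by $j_I$ gives a grouping of size at most $k$. Thus $\sum_I|\langle d_{t_I},w_{j_I}\rangle|^2\le2^D\operatorname{coh}_{L,k}(d)^2$. Cauchy–Schwarz gives $|\langle d,v\rangle|\le2^{D/2}\|\alpha\|_{2,1}\operatorname{coh}_{L,k}(d)$. ∎

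## IV. Reconstruction Algorithm

The algorithm works in rounds. We describe one round, which starts from an estimate $\hat x$ with error $E=x-\hat x$. Given an integer $1\le k\le N$ and an accuracy $\theta\in[1/N,1/2]$, set

$$\delta=c\theta^2,\quad \epsilon=c\delta/\ell,\quad \eta=c\epsilon^2,\quad W=Ck\ell^{2D}\epsilon^{-4},\quad m=\lceil CW\ell^3\eta^{-4}\rceil. \tag{3}$$

### A. Local Spectra and Banded Filters

The *local spectrum* of $v$ at pixel $t$ is

$$F_v(t)=\sqrt Q\,\big((\Pi_\beta v)(t)\big)_\beta\in\mathbb C^Q .$$

It will stand in for the patch near $t$. A matrix is *banded* at scale $L$ if it commutes with every $\Pi_\beta$. It is then banded at all smaller scales. The *load* of a banded matrix $K\succeq0$ is

$$\operatorname{ld}_L(K)=Q\sum_I\max_{t\in I,\ \beta}\langle\Pi_\beta\mathbf 1_t,K\Pi_\beta\mathbf 1_t\rangle .$$

The load is subadditive and monotone in $K$. Also $\operatorname{ld}_n(\mathrm{Id})=1$ and $\operatorname{ld}_1(K)=\operatorname{tr}K$. Informally, $\operatorname{ld}_L(TT^*)$ counts the degrees of freedom that a filter $T$ leaves in one band.

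### B. Probing the Error

From $C\ell$ uniformly random sign masks, compute $r^2=2\sigma^2+2\operatorname{mean}_i(y_i-\langle a_i,\hat x\rangle)^2$. Bernstein's inequality gives, w.o.p.,

$$\|E\|^2+\sigma^2\le r^2\le5(\|E\|^2+\sigma^2). \tag{4}$$

If $r=0$, the round returns $\hat x$. All further access to the data is through the next lemma.

**Lemma 2.** Assume (4). A fresh batch at scale $L$ provides the following, for queries chosen independently of that batch.

(a) A vector $\tilde E$ such that, for each matrix $T$, w.o.p.
$$\|T(\tilde E-E)\|\le\eta r\|T\|_F/\sqrt W .$$

(b) An estimate $Z$ of $\|z\|^2$ for each $z\in\mathbb C^Q$ of the form $z_\beta=\mu_\beta+\langle q_\beta,E\rangle$. Here $\mu_\beta$, the vectors $q_\beta=\Pi_\beta q_\beta$, and a positive bound $b\ge\max_\beta\|q_\beta\|^2$ are known. W.o.p.,
$$\big|Z-\|z\|^2\big|\le\eta\big(\|z\|^2+br^2/W\big).$$

The error in (b) does not grow with $Q$. This is what the random spectral supports provide.

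### C. Proposed Algorithm

The main subroutine tests whether a filtered error $d=VE$ still contains patch structure. Its input is a pair $(V,V^\flat)$ of known contractions. We call the pair *admissible* at scale $L$ if $V^\flat$ is banded and

$$\operatorname{ld}_L(V^\flat V^{\flat*})\le W,\qquad \operatorname{rank}(V-V^\flat)\le W .$$

The test either returns a matrix $K'$ or passes. It takes $\tilde E$ from a fresh batch and considers

$$\tilde d=V\tilde E,\qquad \bar d=(V-V^\flat)\tilde E+V^\flat E .$$

The vector $\tilde d$ is known but noisy. The vector $\bar d$ is unknown but close to $d$.

**1) Matching against the current estimate.** A *candidate* at anchor $t$ is the span of $\hat x_t$ and at most $\rho$ other patches of $\hat x$, viewed as a space of images supported on $t+B$. In each cell $I$, choose the candidate $U_I$ anchored in $I$ that maximizes $\|P_{U_I}\tilde d\|$, where $P_U$ is the projector onto $U$. If $\sum_I\|P_{U_I}\tilde d\|^2\ge\epsilon^2r^2$, return the projector $K'$ onto the vector $\sum_IP_{U_I}\tilde d$.

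**2) Clustering patches.** Otherwise write $F=F_{\bar d}$ and

$$b_I=W/N+Q\max_{t\in I,\ \beta}\|V^{\flat*}\Pi_\beta\mathbf 1_t\|^2,\qquad\text{so that}\quad\sum_Ib_I\le2W .$$

Lemma 2(b) applies to $F(t)$ with $q_\beta=\sqrt Q\,V^{\flat*}\Pi_\beta\mathbf 1_t$ and $b=b_{I(t)}$. Obtain the estimates $Z_t$ from a second batch, and put $\nu_t=2(Z_t+b_{I(t)}r^2/W)$. The similarity of two patches is

$$\gamma(t,s)=\frac{\langle F(s),F(t)\rangle}{\sqrt{\nu_s}}=\frac{\sqrt{\nu_t}}4\sum_{j=0}^3\mathrm i^j\Big\|\mathrm i^j\frac{F(s)}{\sqrt{\nu_s}}+\frac{F(t)}{\sqrt{\nu_t}}\Big\|^2. \tag{5}$$

Estimate these squared norms from a third batch, with $b=4W/r^2$, and call the result $\hat\gamma(t,s)$.

Build a set $S$ of anchors in $k$ greedy steps, each maximizing

$$\operatorname{val}(S)=\sum_I\max_{t\in I,\ s\in S}|\hat\gamma(t,s)|^2 .$$

If $\operatorname{val}(S)<\epsilon^4r^2$, the test passes. Otherwise let $(t_I,s_I)$ attain the maxima. For $s\in S$, let $\chi_s$ be the normalization of $\tilde\chi_s=\sum_{I:\,s_I=s}\hat\gamma(t_I,s)\mathbf 1_{t_I}$, omitting zero vectors. Return

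$$K'=81^{-D}Q\sum_{s}\sum_\beta\Pi_\beta\chi_s\chi_s^*\Pi_\beta. \tag{6}$$

**3) Filtering from coarse to fine.** At each scale, the returned matrices are accumulated in a Wiener filter until its residual passes the test. The residual is then discarded. This keeps the load small enough for the next scale. At scale $1$, small load means small Frobenius norm, so Lemma 2(a) recovers the filtered error.

### D. Summary of the Algorithm

**Algorithm 1 (one round).** Each test, and each use of $\tilde E$ below, takes fresh batches.

1. Compute $r$ and set $\mathcal U=\{0\}$.
2. Perform $\lceil5/\delta^2\rceil$ *sweeps*. In each, with $P$ the projector onto $\mathcal U$:
   - Set $T=\mathrm{Id}-P$ and $T^\flat=\mathrm{Id}$.
   - For $L=n,n/2,\dots,1$:
     - Set $K=\epsilon^{-2}P$ and $K^\flat=0$.
     - Test $V=(\mathrm{Id}+K)^{-1}T$ and $V^\flat=(\mathrm{Id}+K^\flat)^{-1}T^\flat$. Add any returned $K'$ to $K$, and also to $K^\flat$ if it came from (6). Repeat until the test passes, at most $C\epsilon^{-4}$ times.
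     - Replace $T$ by $T-V$ and $T^\flat$ by $T^\flat-V^\flat$.
   - Add $f=T\tilde E$ to the space $\mathcal U$.
3. Output the real part of $\hat x+P_{\mathcal U}\tilde E$.

Let $x^{(0)}=0$, and let $x^{(j)}$ be the output of round $j$.

### E. Convergence

**Theorem 1.** Each round of Algorithm 1 uses at most $Ck\,\theta^{-36}\ell^{2D+22}$ non-adaptive sign masks and $N^C$ arithmetic operations. Fix any $x\in\mathbb R^N$ and put

$$\Delta=\inf_{u\in\mathcal S_k,\ v\in\mathbb C^N}\Big\{(1+\theta)\|x-u-v\|+\theta\|v\|_{(k)}\Big\}+\theta\sigma .$$

With probability at least $1-J/N^2$,

$$\|x^{(j)}-x\|\le\max\Big\{\tfrac12\|x^{(j-1)}-x\|,\ \Delta\Big\}\qquad\text{for }1\le j\le J .$$

*Proof.* The details are in the Appendix. The argument has three steps.

1. A residual that passes the test is nearly orthogonal to $u+v-\hat x$, for all $u\in\mathcal S_k$ and all $v$ at once.
2. Each failed test lowers a potential, so few tests fail and the load stays small. The losses at different scales add rather than multiply.
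3. Each sweep therefore finds a new direction correlated with $u+v-\hat x$, unless $\hat x+\mathcal U$ already contains a point almost as close to $x$ as $u+v$. ∎

The usual models involve one patch size only, say $Q_0=L_0^D$ pixels. In the following corollaries, a value of $k$ above $N$ may be replaced by $N$.

**Corollary 1 (unknown groups).** Let $\rho\ge1$. Suppose $u$ has, at scale $L_0$, a complete grouping of size $p$ with all ranks at most $\rho$. Then $J(pQ_0+N/Q_0)\,\mathrm{poly}(\ell/\theta)$ masks give, with probability at least $1-J/N^2$,

$$\|x^{(J)}-x\|\le\max\big\{2^{-J}\|x\|,\ (1+\theta)\|x-u\|+\theta\sigma\big\}.$$

*Proof.* Below scale $L_0$, cut the windows as in Lemma 1(b). Above it, make each cell a group. This shows $u\in\mathcal S_k$ for $k=\lceil\max\{pQ_0,N/Q_0\}\rceil$. Take $v=0$. ∎

**Corollary 2 (unknown dictionary).** Let $v=\sum_{j\le p}\alpha_j*w_j$, with arbitrary unit-norm filters supported on a window of $Q_0$ pixels. Suppose $\alpha$ is supported on $n_0\le N/Q_0$ cells. Then $J(pQ_0+n_0)\,\mathrm{poly}(\ell/\theta)$ masks give, with probability at least $1-J/N^2$,

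$$\|x^{(J)}-x\|\le\max\big\{2^{-J}\|x\|,\ (1+\theta)\|x-v\|+2^{D/2}\theta\|\alpha\|_{2,1}+\theta\sigma\big\}.$$

*Proof.* Take $k=\max\{pQ_0,2^Dn_0\}$ and $u=0$. For $L\le L_0$, Lemma 1(b) and (d) give $\|v\|_{L,k}\le2^{D/2}\|\alpha\|_{2,1}$. For $L>L_0$, the image $v$ occupies at most $k$ cells, so $\|v\|_{L,k}=\|v\|\le\|v\|_{L_0,k}$. ∎

*Remarks.*

- **The dictionary model of [1].** Suppose every overlapping patch $x_t$ is a combination of $p$ unknown unit atoms, with coefficients of $\ell_1$ norm at most $\sqrt s\,\|x_t\|$. Averaging the patches writes $x$ as in Corollary 2, with $\|\alpha\|_{2,1}\le\sqrt s\,\|x\|$. Relative error $\varepsilon$ then costs $(pQ_0+N/Q_0)\,\mathrm{poly}(s\ell/\varepsilon)$ noiseless measurements. One can take $\rho=0$, so the time is polynomial in $s$ too.
- **Large ranks.** Lemma 1(c) gives the same kind of guarantee for groups of any rank $s$, again in time polynomial in $s$.
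- **Exact recovery.** A noiseless 8-bit image in $\mathcal S_k$ is recovered exactly by rounding after $O(\log N)$ rounds.
- **Optimality.** For $\rho\ge1$, the class $\mathcal S_k$ contains all $(k-1)$-sparse images, since the zero cells form one group. Hence $\Omega(k)$ measurements are necessary; see [18] for sharper bounds.
- **Several scales.** The value of $k$ can be far below $\sqrt N$, the least that Corollary 1 gives. Suppose every square patch is a scalar multiple of one whose window meets a set $\Gamma$ of pixels, as with the attractors of [19]. Then $k\le6^D|\Gamma|$ with $\rho=1$. To see this for $L<n$, move the patch of side $2L$ at each cell to its copy. The anchors land on at most $(3L)^D|\Gamma|$ positions. Group them by landing position and cell parity, with weights $1/Q$.
- **Limits.** The exponents are large, so the result is asymptotic. The guarantee holds with high probability for each fixed image. It recovers the image without identifying the groups or atoms. It does not cover the permuted Hadamard masks of [1].

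### F. Relation to Earlier Guarantees

Jalali and Maleki [8] recover any compressible class by exhaustive search. The efficient method of Beygi et al. [9] assumes an exact or nearly exact projection onto the class. Hegde, Indyk and Schmidt [10] assume approximate projection oracles. Theorem 1 needs no oracle.

For blind compressed sensing, known results include uniqueness under constraints on the basis [11] and convergence to critical points [12]. Recovery guarantees for unknown subspaces [13] and subsampled convolutions [14] rest on incoherence or random models. Bhaskara and Tai [15] give a greedy method for dictionary learning without incoherence. It is the closest relative of our clustering step, but it needs fully observed data.

If all groupings consist of cells with unit weights, an image in $\mathcal S_k$ has tensor-train ranks at most $k\rho$. That description has order $k^2$ parameters per scale and does not cover unaligned groups. A subclass of such signals is treated in [17]. Designed measurements were used in [16] to recover simultaneously sparse and low-rank matrices. We know of no earlier polynomial-time guarantee with nearly $k$ measurements for the models of Section III.

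Several tools are borrowed. Lemma 2(b) adapts the level-set sampling of Indyk and Woodruff [20], and Fourier sketches were used to detect shifts in [21]. The potential argument follows the weak regularity method [22]. We also use the greedy analysis of [23], the maximal-volume principle [24], and Gallagher's proof of the large sieve [25].

## V. Conclusion

A single sensor behind a programmable binary aperture can exploit a patch model that is learned from the measurements alone. Unknown low-rank groups cost only polylogarithmic factors in measurements, and the error falls geometrically to the model error. Unknown dictionaries can be handled to any prescribed accuracy. Exact recovery for dictionaries, and exponents small enough for practice, remain open.

## Appendix: Proof of Theorem 1

We use three standard facts [26]. A sum of independent centered variables bounded by $b_i$ has sub-Gaussian norm at most $C(\sum b_i^2)^{1/2}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. The mean of $m\ge C\ell$ independent variables of sub-exponential norm at most $b$ is, w.o.p., within $Cb\sqrt{\ell/m}$ of its expectation.

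### A. Facts about Bands

**Lemma 3.** The following hold at every scale.

(a) $\sum_I\max_{t\in I}\|F_v(t)\|^2\le81^D\|v\|^2$.

(b) There is a probability distribution $\varpi$ on $\mathbb Z_n^D$ such that $\|v_t\|^2\le C\sum_s\varpi(s)\|F_v(t+s)\|^2$ for all $v$ and $t$.

(c) If $\chi$ has at most one nonzero entry per cell, then $Q^2\sum_I\max_{t\in I,\beta}|\Pi_\beta\chi(t)|^2\le C\ell^{2D}\|\chi\|^2$.

(d) If $K\succeq0$ is banded at scale $L\ge2$, then $\operatorname{ld}_{L/2}(K)\le2^D\operatorname{ld}_L(K)$.

*Proof.* (a) On an interval of length $L$, with $\nabla$ the forward difference,

$$L\max|g|^2\le2\sum|g|^2+2L^2\sum|\nabla g|^2 .$$

Let $g$ be $\Pi_\beta v$, modulated so that its spectrum lies in the lowest band $\beta_0$. Each coordinate difference has norm at most $2\pi/L$ on that band. Apply the inequality in every coordinate and sum over cells:

$$Q\sum_I\max_I|g|^2\le(2+8\pi^2)^D\|g\|^2\le81^D\|g\|^2 .$$

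Now sum over $\beta$.

(b) The projector $\Pi_\beta$ is convolution with a kernel $h_\beta$ satisfying

$$|h_\beta(t)|=\prod_{i=1}^D\frac{|\sin(\pi t_i/L)|}{n|\sin(\pi t_i/n)|},\qquad\|h_\beta\|^2=\frac1Q, \tag{7}$$

where a factor with $t_i=0$ equals $1/L$. Let $\Lambda$ be $Qh_{\beta_0}$, shifted by $\lfloor L/2\rfloor$ in each coordinate. Then $|\Lambda|\ge(2/\pi)^D$ on $B$, and $\varpi=|\Lambda|^2/Q$ sums to one.

The pointwise product $\Lambda\,\Pi_\beta v$ has spectrum in $\beta+\beta_0$. Each frequency lies in at most $2^D$ of these sets. Therefore

$$\|v_0\|^2\le C\|\Lambda v\|^2\le C\sum_\beta\|\Lambda\,\Pi_\beta v\|^2=C\sum_s\varpi(s)\|F_v(s)\|^2 .$$

Translation gives the claim for all $t$.

(c) For $t\in I$ and $t'\in I'$, (7) gives $Q|h_\beta(t-t')|\le C\prod_i(1+|I_i-I'_i|)^{-1}$, with cyclic distances between cell indices. This matrix has row and column sums at most $C\ell^D$, which bounds its operator norm.

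(d) At scale $L/2$, each cell splits into $2^D$ cells and $Q$ is divided by $2^D$. Each new band is a union of $2^D$ old bands, between which $K$ has no cross terms. ∎

### B. Proof of Lemma 2

An entry of $\phi_i$ has variance $2^j|\Omega|/Q$. Since $\mathbb E|\Omega|=Q2^{-j}\ge1$, Chernoff's bound shows that this is at most $C\ell$ w.o.p. Hence w.o.p. no entry is clipped. We may therefore analyze the process in which out-of-range values are left unrounded, as the two processes agree w.o.p.

After subtracting $\langle\tilde\phi_i,\hat x\rangle$, a block supplies the numbers $\tilde y_i=\langle\phi_i,E\rangle+\zeta_i$. Here $\zeta_i$ is $\langle\tilde\phi_i-\phi_i,E\rangle$ plus $A$ times detector noise. Given $\phi_i$, it is centered with sub-Gaussian norm at most $C\ell r$. Put

$$\tilde E_j=\frac{2^{-j}}m\sum_i\tilde y_i\phi_i,\qquad\text{so that}\quad\mathbb E[\tilde E_j\mid\Omega]=\Pi_\Omega E .$$

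Call $\Omega$ *good* if $2^j\|\Pi_\Omega E\|^2\le\ell^2r^2$. This always holds for $j=0$. For other $j$ it fails with probability at most $\ell^{-2}$, by Markov's inequality.

For good $\Omega$, the variable $2^{-j}\tilde y_i\langle q,\phi_i\rangle$ has sub-exponential norm at most $C2^{-j/2}\ell r\|q\|$. Let $\kappa=c\eta$. By the choice of $m$, w.o.p.

$$|\langle q,\tilde E_j-\Pi_\Omega E\rangle|\le2^{-j/2}\kappa^2r\|q\|/\sqrt W. \tag{8}$$

Taking $\tilde E=\tilde E_0$ and applying (8) to the rows of $T$ proves (a).

For (b), take one block of each type, with band sets $\Omega_j$. Put $\tau=\kappa^2br^2/W$ and $\tau_j=2^{-j}\tau$. Define

$$\psi_0(a)=(a-\tau)_+,\qquad\psi_j(a)=\min\{(a-\tau_j)_+,\tau_j\}\quad(1\le j\le\log_2Q).$$

These functions sum to $(a-\tau/Q)_+$. With $\tilde z_{j\beta}=\mu_\beta+\langle q_\beta,\tilde E_j\rangle$, set

$$Z'=\sum_j2^j\sum_{\beta\in\Omega_j}\psi_j(|\tilde z_{j\beta}|^2).$$

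Let $Z''$ be the same sum with $z_\beta$ in place of $\tilde z_{j\beta}$. Its mean is within $\tau$ of $\|z\|^2$. Its $j=0$ term is deterministic, so

$$\operatorname{Var}Z''\le\sum_{j\ge1}\sum_\beta2^j\psi_j(|z_\beta|^2)^2\le\tau\|z\|^2 .$$

If all $\Omega_j$ are good, (8) gives $|\tilde z_{j\beta}-z_\beta|\le\kappa\sqrt{\tau_j}$ for $\beta\in\Omega_j$. The two values of $\psi_j$ then agree if $|z_\beta|^2<\tau_j/4$. For $j\ge1$ they also agree if $|z_\beta|^2>4\tau_j$. This leaves at most six indices $j$ for each $\beta$, and for these the values differ by at most $6\kappa|z_\beta|^2$. Thus $|Z'-Z''|$ is bounded by a nonnegative function of the $\Omega_j$ whose mean is at most $36\kappa\|z\|^2$.

By the inequalities of Chebyshev and Markov, with probability at least $0.9$,

$$\big|Z'-\|z\|^2\big|\le\tau+10\sqrt\tau\,\|z\|+3600\kappa\|z\|^2\le\eta\big(\|z\|^2+br^2/W\big).$$

The median $Z$ of the $C\ell$ independent copies of $Z'$ in the batch satisfies this bound w.o.p. ∎

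### C. The Test

For $u\in\mathcal S_k$ and $v\in\mathbb C^N$, write

$$e=u+v-\hat x,\qquad R=\|u-\hat x\|+\|v\|_{(k)} .$$

By Lemma 1(a), $\|e\|\le R$. From now on we assume that (4) and all invoked bounds of Lemma 2 hold. These events do not depend on $u$ or $v$.

**Lemma 4.** Let $(V,V^\flat)$ be admissible and $d=VE$.

(a) If the test returns $K'$, then $0\preceq K'\preceq\mathrm{Id}$ and $\langle d,K'd\rangle\ge c\epsilon^4r^2$. A matrix of the form (6) is banded and has load at most $Ck\ell^{2D}$.

(b) If the test passes, then $|\langle d,e\rangle|\le C\epsilon rR$ for all $u\in\mathcal S_k$ and all $v$.

*Proof.* Since $\|V-V^\flat\|_F\le2\sqrt W$, we have $\|\bar d-d\|\le2\eta r$ and $\|\bar d\|\le2r$. As $\eta=c\epsilon^2$, it suffices to prove both claims for $\bar d$.

*Step 1: matching.* Because $V^\flat$ is banded, $\|F_{V^\flat g}(s)\|^2\le b_{I(s)}\|g\|^2$ for every $g$. A candidate $U$ at $t$ has dimension at most $\rho+1$ and is supported on $t+B$. Lemma 3(b) therefore gives

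$$\|P_UV^\flat\|_F^2\le C\sum_s\varpi(s)\,b_{I(t+s)} .$$

For fixed $s$, each cell meets at most $2^D$ of the translates $I+s$. Hence $\sum_I\max_U\|P_UV^\flat\|_F^2\le CW$, with maxima over candidates anchored in $I$. Since $\tilde d-\bar d=V^\flat(\tilde E-E)$, Lemma 2(a) yields

$$\sum_I\max_U\|P_U(\tilde d-\bar d)\|^2\le C\eta^2r^2. \tag{9}$$

Let $g=\sum_IP_{U_I}\tilde d$ and $a^2=\sum_I\|P_{U_I}\tilde d\|^2$. At most $2^D$ summands of $g$ overlap at any pixel, so $\|g\|^2\le2^Da^2$.

If $a\ge\epsilon r$, then (9) gives $\operatorname{Re}\langle g,\bar d\rangle\ge a^2-C\eta ra\ge a^2/2$. Thus $\langle\bar d,K'\bar d\rangle\ge c\epsilon^2r^2$, which proves (a) in this case. If $a<\epsilon r$, then (9) gives

$$\sum_I\max_U\|P_U\bar d\|^2\le4\epsilon^2r^2. \tag{10}$$

*Step 2: accuracy of the similarities.* By Lemma 2(b), $\nu_t$ lies between $\|F(t)\|^2+b_{I(t)}r^2/W$ and three times that number. So each vector in (5) has squared norm at most $4$, and $b=4W/r^2$ is a valid bound for it. Together with Lemma 3(a), this gives

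$$|\hat\gamma(t,s)-\gamma(t,s)|\le8\eta\sqrt{\nu_t},\qquad\sum_I\max_{t\in I}\nu_t\le Cr^2. \tag{11}$$

*Step 3: the test returns (6).* For any $g$,

$$\langle g,K'g\rangle=81^{-D}\sum_s\Big\|\sum_t\overline{\chi_s(t)}F_g(t)\Big\|^2\le81^{-D}\sum_I\|F_g(t_I)\|^2\le\|g\|^2 .$$

The matrix is banded by construction, and Lemma 3(c) bounds its load. Write $\mathrm{val}=\operatorname{val}(S)=\sum_s\|\tilde\chi_s\|^2$. Using $\|F(s)\|\le\sqrt{\nu_s}$, (11) and $\mathrm{val}\ge\epsilon^4r^2$, we get

$$\sum_s\Big\|\sum_t\overline{\tilde\chi_s(t)}F(t)\Big\|\ge\operatorname{Re}\sum_I\overline{\hat\gamma(t_I,s_I)}\,\gamma(t_I,s_I)\ge\mathrm{val}-C\eta r\sqrt{\mathrm{val}}\ge\frac{\mathrm{val}}2 .$$

Cauchy–Schwarz gives $\langle\bar d,K'\bar d\rangle\ge81^{-D}\,\mathrm{val}/4$. This completes (a).

*Step 4: passing implies small $\operatorname{coh}$.* Take any grouping of size at most $k$. Let $s_G\in G$ maximize $\sum_{t\in G}|\gamma(t,s)|^2$ over $s\in G$, and put

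$$X=\sum_G\lambda_G\sum_{t\in G}|\hat\gamma(t,s_G)|^2 .$$

By (1), every set $S'$ satisfies

$$\sum_G\lambda_G\big[\operatorname{val}(S'\cup\{s_G\})-\operatorname{val}(S')\big]\ge X-\operatorname{val}(S').$$

Each greedy step thus closes at least a fraction $1/k$ of the gap to $X$. After $k$ steps, $X\le2\operatorname{val}(S)<2\epsilon^4r^2$. By (1) and (11),

$$\sum_G\lambda_G\sum_{t\in G}|\gamma(t,s_G)|^2\le C\epsilon^4r^2,\qquad\sum_G\lambda_G\sum_{s\in G}\nu_s\le Cr^2 .$$

The Gram matrix $H_G$ of the vectors $F(t)$, $t\in G$, satisfies

$$\|H_G\|_F^2=\sum_{s\in G}\nu_s\sum_{t\in G}|\gamma(t,s)|^2\le\Big(\sum_{s\in G}\nu_s\Big)\sum_{t\in G}|\gamma(t,s_G)|^2 .$$

Cauchy–Schwarz now gives $\sum_G\lambda_G\|H_G\|_{\rm op}\le C\epsilon^2r^2$. The same holds for every translate of the grouping.

For a unit vector $\chi$ on $G$, apply Lemma 3(b) at anchor $0$ to the image $\sum_{t\in G}\chi(t)\bar d(\cdot+t)$. This shows that $\|[\bar d]_G\|_{\rm op}^2\le C\sum_s\varpi(s)\|H_{G+s}\|_{\rm op}$. Hence

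$$\operatorname{coh}_{L,k}(\bar d)\le C\epsilon r. \tag{12}$$

In particular, $|\langle\bar d,v\rangle|\le C\epsilon r\|v\|_{(k)}$.

*Step 5: the low-rank part.* Put $g=u-\hat x$. We need a bound proportional to $\|g\|$, although $g$ itself need not have low-rank groups.

Take the complete grouping of $u$ at this scale, and let $\omega_t=\|g_t\|+\omega$ with $\omega>0$. In each group $G$, choose anchors $S_G$ so that the vectors $u_s/\omega_s$, $s\in S_G$, form a basis of maximal volume for the span of the group. Then $|S_G|\le\rho$. By Cramer's rule,

$$u_t=\sum_{s\in S_G}c_{ts}u_s,\qquad|c_{ts}|\le\omega_t/\omega_s\qquad(t\in G).$$

Consequently $g_t=g'_t+g''_t$, where

$$g'_t=\sum_{s\in S_G}c_{ts}g_s,\qquad g''_t=\sum_{s\in S_G}c_{ts}\hat x_s-\hat x_t .$$

The columns $g'_t$, $t\in G$, form a matrix of rank at most $\rho$, and $\|g'_t\|\le\rho\omega_t$. Each $g''_t$ lies in a candidate $U_t$ at $t$, and $\|g''_t\|\le(\rho+1)\omega_t$. Therefore

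$$\Big|\sum_{t\in G}\langle\bar d_t,g_t\rangle\Big|\le\rho^{3/2}\|[\bar d]_G\|_{\rm op}\Big(\sum_{t\in G}\omega_t^2\Big)^{1/2}+(\rho+1)\sum_{t\in G}\omega_t\|P_{U_t}\bar d\| .$$

Sum with weights $\lambda_G$ and apply Cauchy–Schwarz. Use (12) for the first term, and (1) and (10) for the second. Letting $\omega\to0$ and using (2) gives $|\langle\bar d,g\rangle|\le C\epsilon r\|g\|$. With Step 4, this proves (b). ∎

### D. One Sweep

**Lemma 5.** The vector $f$ produced by a sweep satisfies $\|f\|\le2r$. For all $u\in\mathcal S_k$ and all $v$,

$$\big|\langle(\mathrm{Id}-P)(f-E),e\rangle\big|\le\delta rR .$$

*Proof.* We verify the first two claims below together, by induction along the sweep.

*Few tests fail.* An update multiplies $T$ on the left by $K(\mathrm{Id}+K)^{-1}$, and similarly for $T^\flat$. So $T,T^\flat,V,V^\flat$ are all contractions. Within a scale, consider the potential

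$$\Phi(K)=\langle TE,(\mathrm{Id}+K)^{-1}TE\rangle=\|d\|^2+\langle d,Kd\rangle\in[0,r^2].$$

For any factorization $K=YY^*$, it equals $\min_g\{\|TE-Yg\|^2+\|g\|^2\}$, and the optimal residual is $d$. When $K'$ is added, append the block $K'^{1/2}$ to $Y$ and the block $K'^{1/2}d/2$ to the optimal $g$. Since $K'\preceq\mathrm{Id}$,

$$\Phi(K+K')\le\Phi(K)-\tfrac12\langle d,K'd\rangle\le\Phi(K)-c\epsilon^4r^2 .$$

So a test passes within $C\epsilon^{-4}$ repetitions.

*The pairs are admissible.* By Lemma 4, $\operatorname{ld}_L(K^\flat)\le W_0:=Ck\ell^{2D}\epsilon^{-4}$. The matrix $T_+=K^\flat(\mathrm{Id}+K^\flat)^{-1}T^\flat$ is banded and satisfies $T_+T_+^*\preceq K^\flat$. It becomes the next $T^\flat$. By Lemma 3(d), each scale therefore begins with $\operatorname{ld}_L(T^\flat T^{\flat*})\le2^DW_0$. At the first scale this load is $1$. Since $V^\flat=T^\flat-T_+$,

$$V^\flat V^{\flat*}\preceq2T^\flat T^{\flat*}+2K^\flat,$$

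and the right side has load at most $(2^{D+1}+2)W_0\le W$.

By the resolvent identity, both $V-V^\flat$ and the updated $T-T^\flat$ have rank at most $\operatorname{rank}(T-T^\flat)+\operatorname{rank}(K-K^\flat)$. The initial rank is $\dim\mathcal U\le C\delta^{-2}$, and each scale adds at most $\dim\mathcal U+C\epsilon^{-4}$. All these ranks are thus at most $C\ell\epsilon^{-4}\le W$.

*Little correlation is lost.* Each scale replaces $TE$ by $TE-d$, where $d$ has passed the test. From $K\succeq\epsilon^{-2}P$ and $\Phi\le r^2$ we get $\|Pd\|\le\epsilon r$. With Lemma 4(b), this gives $|\langle d,(\mathrm{Id}-P)e\rangle|\le C\epsilon rR$. Summing over at most $\ell+1$ scales, the final $T$ satisfies

$$\big|\langle(\mathrm{Id}-P)(TE-E),e\rangle\big|\le C\ell\epsilon rR .$$

After scale $1$, $\|T^\flat\|_F^2=\operatorname{ld}_1(T^\flat T^{\flat*})\le W$ and $\|T-T^\flat\|_F\le2\sqrt W$. Lemma 2(a) gives $\|f-TE\|\le3\eta r$. Both conclusions now follow from (3). ∎

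### E. End of the Proof

Fix $u$ and $v$. We claim that some sweep starts with

$$|\langle(\mathrm{Id}-P)E,e\rangle|\le2\delta rR. \tag{13}$$

Otherwise Lemma 5 gives $|\langle(\mathrm{Id}-P)f,e\rangle|>\delta rR$ in every sweep. Since $\|f\|\le2r$, adding $f$ to $\mathcal U$ raises $\|Pe\|^2$ by more than $\delta^2R^2/4$. After $\lceil5/\delta^2\rceil$ sweeps this contradicts $\|e\|\le R$.

Since $E-e=x-u-v$, inequality (13) implies

$$\|(\mathrm{Id}-P)E\|^2\le\|(\mathrm{Id}-P)E\|\,\|x-u-v\|+2\delta rR .$$

Hence $\|(\mathrm{Id}-P)E\|\le\|x-u-v\|+\sqrt{2\delta rR}$. This remains true as $\mathcal U$ grows. The last step of the round adds an error of at most $\eta r$, because $\dim\mathcal U\le W$. Taking real parts does not increase the error.

We have $r\le\sqrt5(\|E\|+\sigma)$ and $R\le\|E\|+\|x-u-v\|+2\|v\|_{(k)}$. With $\delta=c\theta^2$, the new error $E'$ therefore satisfies

$$\|E'\|\le\|x-u-v\|+\frac\theta{10}\Big(\|E\|+\|x-u-v\|+\|v\|_{(k)}+\sigma\Big).$$

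If $\|E'\|>\|E\|/2$, substitute $\|E\|<2\|E'\|$ on the right and rearrange. Taking the infimum over $u$ and $v$ gives $\|E'\|\le\Delta$. This is the asserted bound.

A round uses at most $C\delta^{-2}\ell\epsilon^{-4}$ batches, each of at most $C\ell^2m$ masks. By (3), the total is at most

$$Ck\,\ell^{2D+6}\delta^{-2}\epsilon^{-16}\le Ck\,\theta^{-36}\ell^{2D+22}.$$

Batches are reserved in advance for every round, sweep, scale and repetition, so no mask depends on the data. A test examines $O(N^{\rho+1})$ candidates and $N^2$ pairs. The remaining work is linear algebra on $N\times N$ matrices, so a round takes $N^C$ operations.

Finally, a round makes polynomially many queries, each independent of the batch that answers it. A union bound with $C_0$ large enough limits the failure probability to $N^{-2}$ per round. ∎
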